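\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\plim}{plim}
\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}

\begin{document}

\title{A Short Proof of Asymptotic Normality for the\\ Moran's $I$ 2-Stage Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{bct24} that the Moran's $I$ 2-Stage Lasso (Mi-2SL) is consistent and asymptotically normal when the relevant eigenvectors of the spatial weights matrix are known. The original argument relies on limit theorems for network-dependent data. Ours conditions on the instruments and uses Markov's inequality, the Cauchy--Schwarz inequality and a second-order expansion of a characteristic function. It gives the same joint limit for all coefficients, without fourth moments and without restricting the dependence or denseness of the network. The original statement needs a correction: its exogeneity conditions ask only for zero correlation, and we strengthen them. Two examples show that the theorem is false without some such change.
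\end{abstract}

\section{Introduction}

Instrumental variables regressions are often run on regions or networks whose units influence one another. When the form of this influence is unknown and is not itself of interest, one option is Eigenvector Spatial Filtering \citep{grif00}, which adds eigenvectors of the spatial weights matrix (SWM) to the regression. \citet{bct25} choose these eigenvectors by a Lasso tuned with Moran's $I$. \citet{bct24}, henceforth BCT, extend the method to endogenous regressors and call it Mi-2SL. Their main result, Theorem 2, states that the estimator is asymptotically normal with the usual two-stage least squares (2SLS) variance when the relevant eigenvectors are known. Their Theorem 1 states consistency.

The apparent obstacle is that the entries of an eigenvector of a random matrix are dependent. BCT assume that the SWM is $\psi$-dependent in the sense of \citet{kms21}, and use four lemmas to transfer this property to the eigenvectors and their cross-products. They then split the moment matrices into blocks and apply two laws of large numbers and two central limit theorems.

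Our contribution is a proof that needs none of these steps. Any linear combination of the estimation errors is, up to a negligible term, a weighted sum of the structural innovations. The weights depend on the innovations, but they lie in the span of the instruments, where the innovations have a projection of bounded length. We may therefore replace them by nearby weights that are fixed given the instruments. What remains is a sum of independent terms. The eigenvectors enter only through their number and the size of their entries, so their dependence plays no part.

The ingredients are classical. The closest argument is that of \citet{kp98}, who treat the SWM and the instruments as non-random, assume that the moment matrices converge, and apply a central limit theorem for triangular arrays. Here the only limit assumed is the variance named in the theorem. Normality of least squares when no observation carries a large weight goes back to \citet{eicker63}, and our last step is the textbook characteristic function argument \citep[Section 27]{bill95}. Replacing a fitted first stage by its population version is also standard; see for example \citet{bcch12}. \citet{jm21} condition on the network in a peer effects model, and \citet{leli22} study regression on network eigenvectors with a fixed design and Gaussian errors. We know of no proof of the Mi-2SL theorem other than the original.

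Our hypotheses differ from the printed ones in two directions. We drop the dependence, denseness and fourth-moment conditions. We also strengthen exogeneity, because zero correlation between instruments and disturbances does not imply the stated limit. The conclusion is unchanged.

Section \ref{sec:model} sets out the model and the estimator. Section \ref{sec:theory} states the results, Section \ref{sec:ex} gives the counterexamples to the uncorrected statement, and Section \ref{sec:conc} concludes. The proofs are in Appendix \ref{app}.

\section{Model and estimation procedure}\label{sec:model}

\subsection{Structural model}

Let $W$ be a symmetric, possibly random, $n\times n$ SWM. The outcome $y$ and the endogenous regressor $x_2$ satisfy
\begin{align*}
y&=X_1\beta_1+x_2\beta_2+f(W,y,X_1)+\varepsilon,\\
x_2&=X_1\zeta_1+Z_2\zeta_2+g(W,x_2,X_1,Z_2)+u,
\end{align*}
where $X_1$ contains $k_1$ exogenous regressors, $Z_2$ contains $q$ instruments, and $f$ and $g$ are unknown combinations of spatial lags. BCT assume that $f$ and $g$ equal linear combinations of $s$ eigenvectors of $W$, up to errors $\pi_y$ and $\pi_x$. Let $\Omega$ index these eigenvectors and let $E_\Omega$ be the matrix that collects them. The system becomes
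\begin{equation}\label{model}
y=G\Upsilon+\varepsilon+\pi_y,\qquad x_2=Z\zeta+u+\pi_x,
\end{equation}
where $G=[X_1,x_2,E_\Omega]$ has $p=k_1+1+s$ columns and $Z=[X_1,Z_2,E_\Omega]$ has $m=k_1+q+s$ columns. The set $\Omega$ and the coefficients $\Upsilon$ and $\zeta$ are non-random. Like the data, they may depend on $n$.

\subsection{The Mi-2SL estimator}

Mi-2SL selects eigenvectors with one Lasso for each equation, and then runs 2SLS with all selected eigenvectors as controls. Let $P$ be the orthogonal projection onto the column space of $Z$. For known $\Omega$, the estimator and its scaled variance matrix are
\[
\hat\Upsilon=(G'PG)^{-1}G'Py,\qquad V_n=n(G'PG)^{-1}.
\]
The limiting variance in BCT's Theorem 2 is $\sigma^2\plim V_n$, where $\sigma^2$ is the variance of $\varepsilon_i$.\footnote{Their display prints the factor $n$ outside the probability limit. For the limit to be finite, the eigenvectors cannot have unit length. They must be scaled to length of order $\sqrt n$, as BCT's Assumption 3.2 also requires. The scaling does not affect $\hat\beta_1$ or $\hat\beta_2$.} Their statement thus presupposes that this limit exists and is finite. This is the identification condition, and their consistency proof relies on it too. Any condition on $V_n$ below includes the requirement that the inverse exists with probability tending to one. Off that event $\hat\Upsilon$ and $V_n$ may be defined arbitrarily.

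As in BCT, the theorems are for known $\Omega$. They carry over to any selection rule with $\p(\hat\Omega=\Omega)\to1$, since the two estimators agree on that event. Whether the Lasso steps have this property is a separate question, which we do not address.

\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The first assumption lists what we keep from BCT.

\begin{assump}[Regularity]\label{as:reg}\leavevmode
\begin{enumerate}
\item The $\varepsilon_i$ are independent, with a common distribution that does not depend on $n$ and has mean zero and variance $\sigma^2\in(0,\infty)$.
\item $\|\pi_y\|+\|\pi_x\|=o_p(1)$.
\item $\sum_{i,j}|G_{ij}|^l=O_p(n)$ for some $l>2$.
\end{enumerate}
\end{assump}

Part 1 is contained in their Assumption 1.3. Part 2 follows from their Assumption 2.3, since a vector whose entries are uniformly $O_p(n^{-1/2-c})$ has norm $O_p(n^{-c})$. Part 3 follows from the conditional moment bound in their Assumption 4.2, by Markov's inequality.

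For the second assumption, let $\F=\F_n$ be any $\sigma$-field with respect to which $Z$ is measurable. The smallest choice is $\sigma(Z)$. BCT condition on a $\sigma$-field $\Cf$ that describes the network. To do the same, let $\F$ be generated by $Z$ and $\Cf$.

\begin{assump}[Exogeneity]\label{as:exo}\leavevmode
\begin{enumerate}
\item $\varepsilon$ is independent of $\F$.
\item $b_n:=\big\|\E[uu'\mid\F]\big\|=o_p(n)$.
\end{enumerate}
\end{assump}

Assumption \ref{as:exo} is our correction to the statement. BCT's proof takes the conditional variance of $Z'\varepsilon$ to be $\sigma^2\E[Z'Z\mid\Cf]$, and it uses a law of large numbers for $Z'x_2/n$. Neither follows from their printed assumptions. Parts 1 and 2 serve these two purposes, and Section \ref{sec:ex} shows that neither part can be deleted.

Part 1 holds automatically when $Z$ is non-random and $\F=\sigma(Z)$. Part 2 holds with bounded $b_n$ when the $u_i$ are conditionally centred and uncorrelated with bounded variances, and it allows much stronger correlation than that. Neither part restricts the correlation between $u_i$ and $\varepsilon_i$, or the dependence among the entries of $W$ and $Z$.

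\subsection{Estimation consistency}

\begin{theorem}\label{th:cons}
Let Assumptions \ref{as:reg}.1, \ref{as:reg}.2 and \ref{as:exo}.1 hold, and let $\|V_n\|=O_p(1)$. Then
\[
\|\hat\Upsilon-\Upsilon\|=O_p\big(\sqrt{m/n}\big).
\]
In particular, $\hat\Upsilon$ is consistent whenever $s=o(n)$.
\end{theorem}

\textbf{Proof:} See Appendix \ref{app}.

\medskip
This gives the conclusion of BCT's Theorem 1, together with a rate. Their Assumption 3.4 implies $s=o(n)$.

\subsection{Asymptotic distribution}

A limit law for the whole vector $\hat\Upsilon$ requires a fixed dimension. Taking $s$ fixed loses nothing, because BCT's assumptions already force $s$ to be bounded. Indeed, their Assumption 3.2 implies that an orthogonal projection of each column $e$ of $E_\Omega$ has squared length at least $M_2n$, for a constant $M_2>0$. Hence $\|e\|^2\ge M_2n$, and Jensen's inequality gives $\sum_i|e_i|^l\ge nM_2^{l/2}$. Summing over the columns and using Assumption \ref{as:reg}.3 gives $s=O(1)$.

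\begin{theorem}\label{th:clt}
Let Assumptions \ref{as:reg} and \ref{as:exo} hold with $s$ fixed, and put $T_n=\sqrt n(\hat\Upsilon-\Upsilon)$. If $V_n\to_pV$ for a constant matrix $V$, then
\[
T_n\to_d N(0,\sigma^2V).
\]
More generally, suppose $V_n-V\to_p0$, where $V$ is $\F$-measurable, may depend on $n$, and is $O_p(1)$. Then the same normal approximation holds conditionally: for every $t\in\mathbb R^p$,
\begin{equation}\label{cond}
\E\big[e^{\im t'T_n}\mid\F\big]-e^{-\sigma^2t'Vt/2}\to_p0.
\end{equation}
\end{theorem}

\textbf{Proof:} See Appendix \ref{app}.

\medskip
This is the conclusion of BCT's Theorem 2, jointly for $\beta_1$, $\beta_2$ and the eigenvector coefficients. The second statement covers the case where their limiting variance is random through $\Cf$. Their dependence and denseness conditions (Assumptions 4.1, 4.3 and 5.2) are not needed. Nor are their higher moments (5.1) or their bounds on $W$ (1.1(c) and (d)).

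\section{Counterexamples to the uncorrected statement}\label{sec:ex}

Each example below satisfies BCT's Assumptions 1--5 and one part of Assumption \ref{as:exo}. In each, $V_n$ has a constant positive definite limit $V$, but $T_n$ does not converge to $N(0,\sigma^2V)$.

In both examples $n$ is even, $X_1=\iota=(1,\dots,1)'$ and $Z_2=z=(1,-1,\dots,1,-1)'$. The $\varepsilon_i$ are independent fair signs, and $g=\pi_x=\pi_y=0$. The binary matrix $W$ links only pairs of the form $\{2k-1,2k\}$, and $\Cf=\sigma(W)$. All observed variables are bounded and every network neighbourhood has at most two units. Given $\Cf$, the dependence coefficients of $W$ vanish at every positive distance. BCT's moment, dependence and denseness conditions therefore hold.

\subsection{Without Assumption \ref{as:exo}.1}

Link a pair exactly when its two innovations are equal. The indicator $d=W\iota$ of the linked units satisfies $Wd=d$. Let
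\[
x_2=z+\varepsilon,\qquad y=\iota\beta_1+x_2\beta_2+W\iota+\varepsilon,
\]
so that $E_\Omega=d$ and $u=\varepsilon$. Changing the sign of $\varepsilon$ leaves $W$ unchanged. Hence $\E[\varepsilon\mid W]=0$, and all the zero-correlation conditions hold. Assumption \ref{as:exo}.2 holds with $\F=\Cf$ and $b_n=2$.\footnote{BCT's Assumption 3 also holds, almost surely for large $n$. The first-stage support is empty, so both of their residual projections remove the span of $\iota$ and $z$. They map $d$ to $\tilde d=d-(\iota'd/n)\iota$, and $\|\tilde d\|^2/n\to1/4$. Complete $d$ to an orthogonal eigenbasis by vectors $e$ of length $\sqrt n$, using multiples of the coordinate vectors for the unlinked units. Then $|e'\tilde d|/n\le n^{-1/2}$, which gives their irrepresentable condition 3.5.}

Both $Z'Z/n$ and $Z'G/n$ converge in probability to
\[
Q=\begin{pmatrix}1&0&1/2\\0&1&0\\1/2&0&1/2\end{pmatrix}.
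\]
So $V=Q^{-1}$, and the claimed limit of $\sqrt n(\hat\beta_1-\beta_1)$ is $N(0,2)$. However, the model is exactly identified, so $Z'(y-G\hat\Upsilon)=0$. The vector $h=\iota-d$ lies in the span of $Z$ and is orthogonal to $z$, $\varepsilon$ and $d$. Thus $0=h'(y-G\hat\Upsilon)=h'\iota\,(\beta_1-\hat\beta_1)$, and $\hat\beta_1=\beta_1$ exactly with probability tending to one.

\subsection{Without Assumption \ref{as:exo}.2}

Link every pair and take $f=0$. Then $\Omega$ is empty and $Z$ is non-random, so Assumption \ref{as:exo}.1 holds and BCT's conditions on the relevant eigenvectors are vacuous. Put $\zeta=0$ and
\[
x_2=u=\tau z+\kappa\varepsilon,\qquad \tau=\sign(z'\varepsilon),\qquad \kappa=1-\E|z'\varepsilon|/n.
\]
By symmetry $\E u=0$, so the zero-correlation conditions hold, and $\E[\varepsilon_iu_i]=1$. We have $Z'Z/n=I$, $Z'G/n=\operatorname{diag}(1,\tau)+o_p(1)$ and $\p(\tau=0)\to0$. Hence $V=I$. But whenever $\tau\ne0$,
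\[
\hat\beta_2-\beta_2=\frac{z'\varepsilon}{z'x_2}=\frac{|z'\varepsilon|}{n+\kappa|z'\varepsilon|}>0,
\]
which rules out a standard normal limit for $\sqrt n(\hat\beta_2-\beta_2)$.

\section{Conclusion}\label{sec:conc}

With the relevant eigenvectors known, Mi-2SL is asymptotically normal for the same reason as ordinary 2SLS: its error is close to a sum of independent innovations with uniformly small weights. The SWM has to be exogenous, but it need not be weakly dependent or sparse. Like the original theorem, ours takes the sparse representation \eqref{model} as given and does not cover mistakes in eigenvector selection.

\appendix
\section{Proofs of the main results}\label{app}

We use Markov's inequality in its conditional form: if $Y\ge0$, then $\p(Y>K\,\E[Y\mid\F])\le1/K$. An $O_p$ or $o_p$ bound on $\E[Y\mid\F]$ therefore holds for $Y$ as well.

\begin{proof}[Proof of Theorem \ref{th:cons}]
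Put $A=PGV_n/\sqrt n$. Substituting \eqref{model} into the estimator gives
\begin{equation}\label{id}
\sqrt n(\hat\Upsilon-\Upsilon)=A'(\varepsilon+\pi_y),\qquad A'A=V_n,\qquad PA=A.
\end{equation}
Since $P$ is $\F$-measurable and $\varepsilon$ is independent of $\F$,
\begin{equation}\label{trace}
\E\big[\|P\varepsilon\|^2\mid\F\big]=\sigma^2\tr P\le\sigma^2m.
\end{equation}
Hence $\sqrt n\,\|\hat\Upsilon-\Upsilon\|\le\|V_n\|^{1/2}\big(\|P\varepsilon\|+\|\pi_y\|\big)=O_p(\sqrt m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Let $\bar G=[X_1,Z\zeta,E_\Omega]$. This matrix is $\F$-measurable and satisfies $P\bar G=\bar G$. It differs from $G$ in one column only, by $u+\pi_x$. Fix $t\in\mathbb R^p$ and define the weights
\[
\hat a=At=PGV_nt/\sqrt n,\qquad a=\bar GVt/\sqrt n .
\]
Both lie in the range of $P$, and $a$ is $\F$-measurable.

\medskip\noindent
\emph{Step 1: $\hat a$ can be replaced by $a$.}
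We have $\E[\|Pu\|^2\mid\F]=\tr(P\,\E[uu'\mid\F])\le mb_n$, so $\|PG-\bar G\|=\|P(u+\pi_x)\|=o_p(\sqrt n)$. Also $\|G\|^2\le\sum_{i,j}(1+|G_{ij}|^l)=O_p(n)$. Therefore
\[
\|\hat a-a\|\le\frac{\|t\|}{\sqrt n}\Big(\|G\|\,\|V_n-V\|+\|PG-\bar G\|\,\|V\|\Big)=o_p(1).
\]
Since $\|\hat a\|^2=t'V_nt=O_p(1)$, it follows that $\|a\|^2=t'Vt+o_p(1)$. By \eqref{id}, \eqref{trace} and the Cauchy--Schwarz inequality,
\begin{equation}\label{lin}
|t'T_n-a'\varepsilon|\le\|\hat a-a\|\,\|P\varepsilon\|+\|\hat a\|\,\|\pi_y\|=o_p(1).
\end{equation}

\medskip\noindent
\emph{Step 2: the largest weight tends to zero.}
Let $r$ be the first index that maximises $|a_i|$. It is $\F$-measurable, so $\E[u_r^2\mid\F]\le b_n$ and $u_r=o_p(\sqrt n)$. By Assumption \ref{as:reg}.3, $\max_{i,j}|G_{ij}|=O_p(n^{1/l})=o_p(\sqrt n)$. Writing $G_r$ for row $r$ of $G$, we obtain
\[
|a_r|\le\frac{\|Vt\|}{\sqrt n}\big(\|G_r\|+|u_r|+\|\pi_x\|\big)=o_p(1).
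\]

\medskip\noindent
\emph{Step 3: $a'\varepsilon$ is approximately normal.}
Let $\varphi$ be the characteristic function of $\varepsilon_i$. Both $\varphi(v)$ and $e^{-\sigma^2v^2/2}$ equal $1-\sigma^2v^2/2+o(v^2)$ as $v\to0$. Hence
\[
\omega(\delta):=\sup_{0<|v|\le\delta}v^{-2}\big|\varphi(v)-e^{-\sigma^2v^2/2}\big|\to0\quad\text{as }\delta\to0,
\]
and we set $\omega(0)=0$. Complex numbers of modulus at most one satisfy $|\prod c_i-\prod d_i|\le\sum|c_i-d_i|$. Since $\E[e^{\im a'\varepsilon}\mid\F]=\prod_i\varphi(a_i)$, this gives
\begin{equation}\label{cf}
\Big|\E\big[e^{\im a'\varepsilon}\mid\F\big]-e^{-\sigma^2\|a\|^2/2}\Big|
\le\sum_{i=1}^n\big|\varphi(a_i)-e^{-\sigma^2a_i^2/2}\big|
\le\|a\|^2\,\omega(|a_r|)=o_p(1).
\end{equation}
By \eqref{lin} and bounded convergence, $\E|e^{\im t'T_n}-e^{\im a'\varepsilon}|\to0$. Together with \eqref{cf} and $\|a\|^2=t'Vt+o_p(1)$, this proves \eqref{cond}. When $V$ is constant, take expectations in \eqref{cond} and apply L\'evy's continuity theorem.
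\end{proof}

\paragraph{Remark.} The same proof accepts other ways of correcting the statement.

In place of Assumption \ref{as:exo}.1, it suffices that the $\varepsilon_i$ be independent given $\F$, with conditional mean zero, conditional variance $\sigma^2$, and $K_n=\max_i\E[|\varepsilon_i|^3\mid\F]=O_p(1)$. Then \eqref{trace} is unchanged. By Taylor's theorem, \eqref{cf} holds for the conditional characteristic functions with $\omega(\delta)=K_n\delta/6+\sigma^4\delta^2/8$.

In place of Assumption \ref{as:exo}.2, one may assume the limits asserted in BCT's proof: $Z'Z/n\to_pQ$ and $Z'G/n\to_pR$, with $Q$ invertible and both $\F$-measurable. Take $\bar G=ZQ^{-1}R$. Then $\|PG-\bar G\|\le\|Z\|\,o_p(1)=o_p(\sqrt n)$, as Step 1 requires. Step 2 follows from $\max_{i,j}|Z_{ij}|=O_p(n^{1/l})$, which their Assumption 4.2 provides.

\end{document}
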